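\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\bf E}\,}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Nonstationary queues: Spectral representation and the exact decay function in a stationary environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study birth and death processes on $\{0,1,\ldots\}$ whose intensities are bounded, have uniformly bounded logarithmic moments, and vary in time as a stationary process. For almost every realization of the intensities we prove a Karlin--McGregor representation: the transition probabilities are mixtures of a linearly ordered family of modes, with respect to a single probability measure on the real line. No periodicity is needed. If the environment is ergodic and the process has a limiting regime, we deduce that the distance to this regime has an exact decay function. In that case the logarithmic norm method with time dependent weights gives the exact rate of convergence.
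\end{abstract}

\section{Introduction.}

Much of what is known about the long-time behaviour of a homogeneous birth and death process (BDP) rests on the formula of Karlin and McGregor \cite{km57},
\begin{equation}\label{km}
p_{ij}(s,t)=m_j\int_0^\infty e^{-x(t-s)}Q_i(x)Q_j(x)\,\psi(dx),
\end{equation}
where the $Q_i$ are polynomials, the $m_j$ are positive constants and $\psi$ is a probability measure. The decay parameter, the ratio limits and the limiting conditional distributions can all be read from the bottom of the support of $\psi$, see van Doorn \cite{vd85,vd91}. The formula comes from self-adjointness, which is lost when the intensities depend on time.

For nonstationary queues one therefore works with bounds. The main tool is the logarithmic norm, combined with a triangular similarity transformation \cite{z95,z19}. Granovsky and Zeifman \cite{gz97} introduced the decay function as a substitute for the spectral gap. In \cite{gz} they estimated it for the intensities $\lambda_na(t)$, $\mu_nb(t)$, where $a$ and $b$ are asymptotically periodic with unrelated periods. Their work raises three questions. Is there an exact decay function? Can the method reach it? And is it, as in (\ref{km}), the bottom of a spectrum?

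The spectral results known to us cover other situations. Ohkubo \cite{oh} found an analogue of (\ref{km}) for the solvable $M_t/M_t/\infty$ queue. Decompositions into Floquet bundles exist for finite tridiagonal systems \cite{fgw} and for parabolic equations on a bounded interval \cite{clm}. There the spectrum is discrete, which fails already for the $M/M/1$ queue. Branquinho, Foulqui\'e-Moreno and Ma\~nas \cite{bfm} represent the powers of one banded stochastic matrix with a positive bidiagonal factorization by a matrix of measures. With two incommensurate periods, or with random intensities, there is no single matrix whose powers describe the process.

In this paper the intensities are bounded, have uniformly bounded logarithmic moments, and form an arbitrary stationary process in time. Our main result, Theorem~\ref{t2}, states that for almost every realization
\begin{equation}\label{rep}
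p_{ij}(s,t)=\int u_i(x,s)\,v_j(x,t)\,\psi(dx).
\end{equation}
Here $\psi$ is a probability measure on the real line, and $u(x,\cdot)$, $v(x,\cdot)$ solve the backward and forward Kolmogorov systems. Their components $u_0,v_0$ are positive, and at every moment the rate of decay of $v_0(x,\cdot)$ is monotone in $x$. The representation is unique under a minimality condition, and for constant intensities it is (\ref{km}). If the environment is ergodic and there is a limiting regime, all three questions above get a positive answer.

The proof has two parts. First, a time dependent triangular transformation turns the BDP into a pure birth system running backward in time. Second, the modes are found as points of the Martin boundary of that system. Both parts have antecedents. Homogeneous finite BDPs were intertwined with pure birth processes by Diaconis and Miclo \cite{dm} and Fill \cite{fi}. Differentiating a Gauss factorization is familiar from the Toda lattice. Our use of monotonicity and stationarity resembles the construction of Busemann functions for polymers \cite{jr}. The second part is a theorem of Bernstein type for generalized absolutely monotone functions, a notion studied in \cite{kz}.

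The results concern almost every realization. They say nothing about an exceptional null set of phases, or about the vanishing perturbations allowed in \cite{gz}. We also do not claim that each mode has a Lyapunov exponent.

\section{Preliminaries.}

Let $X(t)$, $t\in\mathbb R$, be a BDP on $\{0,1,\ldots\}$ with birth and death intensities $\lambda_n(t)$, $\mu_n(t)$, and put $q_n=\lambda_n+\mu_n$. A death in state $0$ absorbs the process. For a queue, $\mu_0\equiv0$.

The intensities are defined on a probability space with a measurable, measure preserving flow $\theta_t$. A process is called stationary if it has the form $Y(\theta_t\omega)$. The symbol ${\bf E}$ and the words ``almost surely'' (a.s.) refer to this space, while transition probabilities are computed for a fixed $\omega$. Throughout the paper the intensities are stationary and, for some constant $K$,
\begin{equation}\label{ass}
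0\le\lambda_n,\mu_n\le K,\qquad
\sup_{n\ge0}\E\big(|\log\lambda_n|+|\log\mu_{n+1}|\big)<\infty .
\end{equation}

The basic example is $\lambda_na(t+\omega_1)$, $\mu_nb(t+\omega_2)$, with $\lambda_n,\mu_{n+1}$ positive and tending to positive limits, as in \cite{gz}. Here $a,b$ are bounded periodic functions with locally integrable logarithms, such as $1+\sin t$, and the phases are independent and uniform. The flow is ergodic if the periods are incommensurate. Modulation by a stationary Markov chain gives another example.

Define the matrix $A(t)$ by $(Au)_n=\lambda_nu_{n+1}-q_nu_n+\mu_nu_{n-1}$, $u_{-1}=0$. A {\it backward solution} is a column $u(s)$ with $\dot u=-Au$, and a {\it forward solution} is a row $v(t)$ with $\dot v=vA$. Their components are locally absolutely continuous on $\mathbb R$, and no growth condition in $n$ is imposed. We write $\|\cdot\|$ for the $l_1$-norm, $e_0,e_1,\ldots$ for the unit columns, and $J={\rm diag}(1,-1,1,\ldots)$.

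The Cauchy operator $P(s,t)=(p_{ij}(s,t))$ satisfies $\partial_sP=-A(s)P$, $\partial_tP=PA(t)$ and $P(t,t)=I$. Since $A$ is bounded, $P$ is defined for all real $s,t$. For $s\le t$ it is the transition matrix. The Dyson series gives
\begin{equation}\label{dys}
|p_{ij}(s,t)|\le\sum_{m\ge|i-j|}\frac{(4K|t-s|)^m}{m!}.
\end{equation}

\begin{definition}
The BDP is {\bf weakly ergodic} if $\|{\bf p}^{(1)}(t)-{\bf p}^{(2)}(t)\|\to0$ as $t\to\infty$ for any two initial distributions. It is {\bf quasi-ergodic} if $t^{-1}\int_0^t{\bf p}(\tau)\,d\tau$ converges in $l_1$ to a distribution that does not depend on ${\bf p}(0)$.
\end{definition}

A matrix is totally nonnegative (TN) if all its minors are nonnegative. We shall use four standard facts.

\medskip
\noindent{\bf (T1)} (See \cite{km59,sc}.) For $s<t$, all minors of $P(s,t)$ are positive and $JP(t,s)J$ is TN. Indeed, let $\Delta_I$ be the minor of $P(s,t)$ with a set of rows $I$ and a fixed set of columns. Then $-\partial_s\Delta_I$ is the sum of $-\Delta_I\sum_{i\in I}q_i$ and of the minors obtained by moving one index of $I$ to a free neighbouring place, each multiplied by the intensity of that move. This linear system is bounded and irreducible, and its off-diagonal coefficients are nonnegative. The same reasoning applies to $-JAJ$.

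\medskip
\noindent{\bf (T2)} (See \cite{cr,pi}.) If all minors of $B$ are positive, then $B=LDU$ in a unique way, with $L$ unit lower triangular, $D$ positive diagonal and $U$ unit upper triangular. The matrices $L$, $U$, $JL^{-1}J$ and $JU^{-1}J$ are TN. By Cramer's rule, $(JL^{-1}J)_{ni}$, $i\le n$, is the minor of $B$ with rows $\{0,\ldots,n\}\setminus\{i\}$ and columns $\{0,\ldots,n-1\}$, divided by the leading minor of order $n$. These statements involve finite blocks only, so they hold for infinite matrices.

\medskip
\noindent{\bf (M)} (Martin boundary, see \cite{dy}.) Consider a nonnegative kernel on a countable set. Suppose that every point can be reached from a root $o$, that no point can be revisited, and that $h$ is a positive harmonic function with $h(o)=1$. Then each nonnegative harmonic function is the integral of a unique finite measure on the minimal harmonic functions $f$ with $f(o)=1$. Along the $h$-process started at $o$, the Martin kernels converge with probability one to a random minimal function $f$, whose law represents $h$. If $h'$ is harmonic and $h'/h$ is bounded, then $h'/h$ converges along the process to a Borel function $g$ of $f$, and $h'$ is the mean of $gf$.

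\medskip
\noindent{\bf (E)} Let $Y$ and $Z\ge0$ be stationary, let $Y$ be locally absolutely continuous, and let $\dot Y\le M-Z$ for a constant $M$. Then $\E Z\le M$. This follows from Birkhoff's theorem, since $(Y(t)-Y(0))/t\to0$ in probability.

\medskip
Next we recall the method of \cite{z95,gz}, letting the weights depend on time. Let $\mu_0\equiv0$ and put $y_k(s,t)=\sum_{j>k}(p_{1j}(s,t)-p_{0j}(s,t))$. Then $y(s,s)=e_0$ and
\begin{equation}\label{y}
\partial_ty_k=\lambda_ky_{k-1}-(\lambda_k+\mu_{k+1})y_k+\mu_{k+1}y_{k+1},\qquad y_{-1}=0 .
\end{equation}
By {\it weights} we mean positive, stationary, locally absolutely continuous functions $d_k(t)$, $k\ge0$, with $d_0\equiv1$. Put $d_{-1}=0$ and
\[
\alpha_k=\lambda_k+\mu_{k+1}-\frac{\lambda_{k+1}d_{k+1}+\mu_kd_{k-1}+\dot d_k}{d_k},
\qquad\underline\alpha=\inf_k\alpha_k\le2K.
\]
If $\E\underline\alpha>-\infty$, then
\begin{equation}\label{ln}
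\sum_kd_k(t)y_k(s,t)\le\exp\Big(-\int_s^t\underline\alpha(\tau)\,d\tau\Big),\qquad s\le t .
\end{equation}
To see this, keep the first $N$ equations of (\ref{y}) and set $y_N=0$. The solution is nonnegative, and $\partial_t\sum d_ky_k\le-\sum\alpha_kd_ky_k$. Then let $N\to\infty$. We also note that the backward equation gives
\begin{equation}\label{back}
-\partial_s\sum_{j>k}p_{0j}(s,t)=\lambda_0(s)\,y_k(s,t).
\end{equation}

The rest of the paper is arranged as follows. Section 3 constructs the similarity transformation, and Section 4 proves (\ref{rep}). Sections 5 and 6 give exact rates for quasi-ergodic and null-ergodic processes. Section 7 treats the $M_t/M_t/S$ queue.

\section{The similarity transformation}

For $s\le T$ write
\[
P(s,T)=L(s,T)D(s,T)U(s,T),\qquad C(s,T)=JL(s,T)^{-1}J .
\]
Let $D_k$ be the diagonal entries of $D$ and $c_{ki}\ge0$ the entries of $C$. Put $\sigma_k=\sum_ic_{ki}\ge1$.

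\begin{theorem}\label{t1}
Let the intensities be stationary and satisfy (\ref{ass}). Then a.s.\ the following holds.

\noindent(i) The limits
\[
C(s)=\lim_{T\to\infty}C(s,T),\qquad
D_k(s)=\lim_{T\to\infty}\frac{D_k(s,T)}{D_k(0,T)}>0
\]
are finite for all $s$ and locally absolutely continuous. The matrices $C(s)$ and $L(s)=JC(s)^{-1}J$ are stationary and TN.

\noindent(ii) The lower triangular matrix $G(s)=D(s)^{-1}C(s)J$ maps the backward solutions $u$ one to one onto the solutions $f=Gu$ of
\begin{equation}\label{pb}
\dot f_k=w_kf_{k+1},\qquad w_k=\lambda_kD_{k+1}/D_k,\qquad k\ge0 .
\end{equation}

\noindent(iii) For every $R$, $\ \liminf_nn^{-1}\sup_{|s|\le R}\log\sigma_n(s)<\infty$.

\noindent(iv) The process $\vartheta=\sup_kc_{k1}/c_{k0}$ satisfies $\E\mu_1\vartheta\le4K$.

\noindent(v) The process $\dot D_k/D_k$ is stationary and has a finite mean $\chi_k$. If the flow is ergodic, then $-T^{-1}\log D_k(0,T)\to\chi_k$ in $L^1$, and $\chi_k\ge0$.
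\end{theorem}

\pf First fix $T$, and define $G$ and $w_k$ by the same formulas from the factors of $P(s,T)$. Differentiating $GP=JU$ in $s$, we get
\[
(\dot G-GA)G^{-1}=J\dot UU^{-1}J .
\]
The right side is strictly upper triangular. The left side vanishes above the first superdiagonal, and its entry $(k,k+1)$ is $w_k$. Hence
\begin{equation}\label{lax}
\dot G=GA+WG,
\end{equation}
where the only nonzero entries of $W$ are $W_{k,k+1}=w_k$. For $\gamma_{ki}=c_{ki}/D_k$ this reads
\begin{equation}\label{gam}
\dot\gamma_{ki}=w_k\gamma_{k+1,i}-\lambda_{i-1}\gamma_{k,i-1}-q_i\gamma_{ki}-\mu_{i+1}\gamma_{k,i+1},
\end{equation}
where terms with a negative index are omitted. Put $S_k=\sigma_k/D_k$ and $Z_n=D_0\cdots D_{n-1}$. Summing (\ref{gam}) over $i$ gives
\begin{equation}\label{S}
\partial_s\log S_k\ge w_kS_{k+1}/S_k-4K=\lambda_k\sigma_{k+1}/\sigma_k-4K .
\end{equation}
Taking $i=k$ in (\ref{gam}), multiplying by $D_k$ and summing over $k<n$ gives
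\begin{equation}\label{Z}
\partial_s\log Z_n=\sum_{k<n}q_k-\lambda_{n-1}c_{n,n-1}.
\end{equation}
At $s=T$ we have $S_k=Z_n=1$. Since $L$ and $U$ are nonnegative, $D_k\le p_{kk}\le1$, so $S_k\ge1\ge Z_n$ for all $s\le T$. Integration yields
\begin{equation}\label{av}
\frac1T\int_0^T\lambda_k(s)\frac{\sigma_{k+1}(s,T)}{\sigma_k(s,T)}\,ds\le4K,\qquad
\frac1T\int_0^T\lambda_{n-1}(s)c_{n,n-1}(s,T)\,ds\le2Kn .
\end{equation}

Now let $s<t<T$. By the Cauchy--Binet formula all minors of $D(s,t)U(s,t)P(t,T)$ are positive. If $L'$ is the lower factor of this matrix, then
\begin{equation}\label{mon}
L(s,T)=L(s,t)L',\qquad C(s,T)=C'C(s,t),
\end{equation}
where $C'=JL'^{-1}J$ is TN, has unit diagonal and is positive below the diagonal. In particular, the entries of $L(s,T)$ and $C(s,T)$ do not decrease in $T$. So $C(s)$ exists, possibly with infinite entries, and it is stationary.

Take expectations in (\ref{av}). By stationarity, the mean of each integrand depends only on $T-s$. Since $\sigma_0=1$, Fatou's lemma and induction on $k$ show that every $\sigma_k(0)$ is a.s.\ finite, and that the limits satisfy
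\begin{equation}\label{mean}
\E\lambda_k\sigma_{k+1}/\sigma_k\le4K,\qquad\E\lambda_{n-1}c_{n,n-1}\le2Kn .
\end{equation}
We have $\log\sigma_n\le\sum_{k<n}(\lambda_k\sigma_{k+1}/\sigma_k+|\log\lambda_k|)$, so $\E\log\sigma_n=O(n)$.

By (T2), $\sigma_n(s,T)Z_n(s,T)$ is a sum of minors of $P(s,T)$ of order $n$. By (T1), its logarithmic derivative in $s$ is at most $2Kn$. Together with (\ref{Z}) this gives, for all $T>R$,
\begin{equation}\label{loc}
\sup_{|s|\le R}\log\sigma_n(s,T)\le\log\sigma_n(-R)+\int_{-R}^R\big(2Kn+\lambda_{n-1}(s)c_{n,n-1}(s)\big)ds .
\end{equation}
The right side does not depend on $T$ and has mean $O(n)$. Fatou's lemma gives (iii).

By (\ref{loc}), the entries of $C(s,T)$ are locally bounded in $s$, uniformly in $T$. Dominated convergence in (\ref{Z}) then gives the limits $D_k(s)$. Multiplying the rows of $G$ by positive constants does not change the form of (\ref{lax}), so we can also pass to the limit in the integrated form of (\ref{lax}). This proves (i) and (ii), and (\ref{gam})--(\ref{Z}) remain true for the limits.

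Since $C$ is TN, $\gamma_{k+1,0}/\gamma_{k0}\le S_{k+1}/S_k$. So (\ref{gam}) with $i=0$ and (\ref{S}) give
\[
\partial_s\log(c_{k0}/\sigma_k)=\partial_s\log(\gamma_{k0}/S_k)\le4K-\mu_1c_{k1}/c_{k0}.
\]
By (E), $\E\mu_1c_{k1}/c_{k0}\le4K$. The ratio $c_{k1}/c_{k0}$ does not decrease in $k$, again because $C$ is TN. This proves (iv).

Finally, by (\ref{Z}), (\ref{mean}) and monotone convergence, the $L^1$-distance between $\partial_s\log D_k(s,T)$ and $\dot D_k(s)/D_k(s)$ tends to $0$ as $T-s\to\infty$. Integrating over $[0,T]$ and applying Birkhoff's theorem gives (v).
\qed

The proof used only the bounds (\ref{ass}) on the off-diagonal entries of $A$, the bounds $0\le q_n\le2K$, and $p_{kk}(s,T)\le1$. It therefore applies also to the matrix $A(-s)^\top$, whose Cauchy operator is $P(-t,-s)^\top$. Returning to the original direction of time, we get matrices
\[
C^*(t)=\lim_{s\to-\infty}J\big(U(s,t)^\top\big)^{-1}J,\qquad G^*(t)=D^*(t)^{-1}C^*(t)J,
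\]
where $D_l^*(t)=\lim_{s\to-\infty}D_l(s,t)/D_l(s,0)$. The substitution $g=G^*v^\top$ turns the forward system into
\begin{equation}\label{pb2}
\dot g_l=-w_l^*g_{l+1},\qquad w_l^*=\mu_{l+1}D^*_{l+1}/D^*_l .
\end{equation}

\section{Spectral representation}

Let $\Phi(s,r)=(\varphi_{jk}(s,r))$, $r\le s$, be the upper triangular solution of $\partial_s\Phi=W(s)\Phi$, $\Phi(r,r)=I$. As in (T1), $\Phi$ is TN. For $r<s$, the entries of its row $0$ are positive, and so are the minors formed from its rows $0$ and $1$.

\begin{definition}
A nonnegative column $f(s)$, $s\in\mathbb R$, is {\bf harmonic} if $f(s)=\Phi(s,r)f(r)$ for all $r\le s$. It is {\bf minimal} if, in addition, every harmonic $f'\le f$ is a multiple of $f$. A backward solution $u$ is minimal if $Gu$ is minimal.
\end{definition}

A harmonic $f$ solves (\ref{pb}), so its components do not decrease. If $f\ne0$, then $f_0>0$ everywhere.

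\begin{theorem}\label{t2}
Let the intensities be stationary and satisfy (\ref{ass}). Then for almost every realization there exist a probability measure $\psi$ on $\mathbb R$ and a Borel set $\Xi$ with $\psi(\Xi)=1$, together with backward solutions $u(x,\cdot)$ and forward solutions $v(x,\cdot)$, Borel in $x\in\Xi$, such that:

\noindent(i) for all $i,j\ge0$ and all real $s,t$,
\[
p_{ij}(s,t)=\int_\Xi u_i(x,s)\,v_j(x,t)\,\psi(dx),
\]
where $u_i(\cdot,s)$ is integrable, and $v_j(\cdot,t)$ is bounded, locally uniformly in $t$;

\noindent(ii) $u_0$ and $v_0$ are positive, $u_0(x,0)=v_0(x,0)=1$ and $\lambda_0(0)u_1(x,0)=q_0(0)-x$;

\noindent(iii) if $x<x'$, then $v_0(x',t)/v_0(x,t)$ does not increase in $t$, while $u_0(x',s)/u_0(x,s)$ increases in $s$ and tends to $0$ as $s\to-\infty$;

\noindent(iv) every $u(x,\cdot)$ is minimal.

\noindent Properties (i), (ii) and (iv) determine $\psi$, and they determine $u$ and $v$ for $\psi$-almost all $x$.
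\end{theorem}

For $s=t$, (i) is a biorthogonality relation. The proof is based on the matrix
\[
H(s,t)=G(s)P(s,t)G^*(t)^\top ,
\]
which plays the part of the Hankel matrix of moments of $\psi$. Its columns solve (\ref{pb}) in $s$, and its rows solve (\ref{pb2}) in $t$. Put $h_k(s)=H_{k0}(s,0)$, so that $h_0(0)=1$.

\begin{lemma}\label{l1}
Almost surely:

\noindent(a) for all real $s,t$ the matrix $H(s,t)$ is TN, and $H_{k0}(s,t)>0$;

\noindent(b) each column of $H(\cdot,t)$ is harmonic;

\noindent(c) for all $l$ and $R$ there is $M<\infty$ such that $H_{kl}(s,t)\le Mh_k(s)$ and $h_k(s)\le MH_{k0}(s,t)$ for all $k$, all $s$ and $|t|\le R$.
\end{lemma}

\pf (a) Up to positive diagonal factors on both sides, $H$ equals
\[
C(s)\,JP(s,t)J\,C^*(t)^\top .
\]
For $s\ge t$ the three factors are TN, the middle one has a positive diagonal, and $c_{k0}(s)>0$. So (a) holds.

Let $s<t$. Letting $T\to\infty$ in (\ref{mon}) gives $C(s)=C'\,JL(s,t)^{-1}J$, with $C'$ unit lower triangular and TN. The entries of $C'$ below the diagonal stay positive in the limit, since by (\ref{mon}) they do not decrease in $T$. In the same way $C^*(t)^\top=JU(s,t)^{-1}J\,C''$, with $C''$ unit upper triangular and TN. The displayed product is therefore $C'D(s,t)C''$, and (a) follows.

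(b) Every solution of (\ref{pb}) satisfies, for $n>j$ and $r\le s$,
\begin{equation}\label{tay}
f_j(s)=\sum_{k<n}\varphi_{jk}(s,r)f_k(r)+\int_r^s\varphi_{j,n-1}(s,\tau)w_{n-1}(\tau)f_n(\tau)\,d\tau .
\end{equation}
Let $f$ be a column of $H(\cdot,t)$, and fix $j,r,s$. All terms in (\ref{tay}) are nonnegative, so it is enough to show that the integral tends to $0$ along some sequence of $n$. Below, $M$ denotes constants that do not depend on $n$ or on $\tau\in[r,s]$.

We have $f=Gu$, where $u$ is a finite combination of columns of $P(\cdot,t)$. So $u$ is bounded on $[r,s]$, uniformly in the state, and
\[
w_{n-1}(\tau)f_n(\tau)\le M\sigma_n(\tau)/D_{n-1}(\tau).
\]
Next consider $\tilde f(s')=G(s')P(s',\tau)Je_{n-1}$. It solves (\ref{pb}), it is nonnegative for $s'\ge\tau$ by (T1), and $\tilde f_{n-1}(\tau)=1/D_{n-1}(\tau)$. Applying (\ref{tay}) to $\tilde f$ on $[\tau,s]$, and then (\ref{dys}), we obtain
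\[
\frac{\varphi_{j,n-1}(s,\tau)}{D_{n-1}(\tau)}\le\tilde f_j(s)
\le\frac{\sigma_j(s)}{D_j(s)}\max_{i\le j}|p_{i,n-1}(s,\tau)|\le\frac{M^n}{n!}.
\]
Thus the integral in (\ref{tay}) is at most $(M^n/n!)\sup_{[r,s]}\sigma_n$. By Theorem~\ref{t1}(iii), this tends to $0$ along a subsequence.

(c) On the diagonal $s=t$,
\[
w_0^*H_{k1}/H_{k0}=\mu_1(c^*_{10}+c_{k1}/c_{k0})\le\Lambda:=\mu_1(c_{10}^*+\vartheta).
\]
By Theorem~\ref{t1}(iv), $\Lambda$ is a.s.\ locally integrable. The inequality
\[
w_0^*(t)H_{k1}(s,t)\le\Lambda(t)H_{k0}(s,t)
\]
extends to $s>t$ by (b). It extends to $s<t$ because, by (a),
\[
\partial_s(H_{k1}/H_{k0})=w_k\,(H_{k0}H_{k+1,1}-H_{k1}H_{k+1,0})/H_{k0}^2\ge0 .
\]
Hence $-\Lambda(t)\le\partial_t\log H_{k0}(s,t)\le0$, which proves (c) for $l=0$. By (\ref{pb2}) no entry of $H$ increases in $t$, and so
\[
H_{k,l+1}(s,t)\int_{t-1}^tw_l^*(\tau)\,d\tau\le H_{kl}(s,t-1).
\]
Induction on $l$ completes the proof.
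\qed

\noindent{\bf Proof of Theorem~\ref{t2}.} Fix a realization for which the preceding results hold and $\lambda_0(0)>0$.

{\it Construction.} Apply (M) to the set formed by the root $(0,0)$ and the pairs $(k,n)$, $k\ge0$, $n=-1,-2,\ldots$. The kernel from $(j,n)$ to $(k,n-1)$ is $\varphi_{jk}(n,n-1)$. By Lemma~\ref{l1}, $h$ is positive and harmonic. Let $(k(n),n)$ be the $h$-process, and let ${\cal E}$ denote its expectation. Put
\[
f^{(n)}_j(m)=\frac{\varphi_{j,k(n)}(m,n)}{\varphi_{0,k(n)}(0,n)},\qquad
g^{(n)}_l(t)=\frac{H_{k(n),l}(n,t)}{h_{k(n)}(n)} .
\]
The $f^{(n)}$ are the Martin kernels. As $n\to-\infty$ they converge with probability one to a minimal function $f$ with $f_0(0)=1$.

By (M) and Lemma~\ref{l1}(b),(c), the $g_l^{(n)}(t)$ converge for all $l$ and all rational $t$. They solve (\ref{pb2}) and are locally bounded uniformly in $n$, so they converge locally uniformly in $t$. The limit $g$ is a Borel function of $f$. It solves (\ref{pb2}), obeys the bounds given by Lemma~\ref{l1}(c), and has $g_0>0$, $g_0(0)=1$. Moreover,
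\begin{equation}\label{H}
H_{jl}(s,t)={\cal E}\,f_j(s)g_l(t)
\end{equation}
for all negative integers $s$ and all $t$.

Extend $f$ to real $s$ by $f(s)=\Phi(s,n)f(n)$, where $n\le s$ is a negative integer. By Lemma~\ref{l1}(b) and Tonelli's theorem, (\ref{H}) then holds for all real $s$. In particular ${\cal E}f(s)=h(s)$. As $f$ is monotone in $s$, with probability one it is finite everywhere, and hence harmonic. Any harmonic function on the integer times that is dominated by $f$ extends in the same way, so the two notions of minimality agree. Put
\[
u=G^{-1}f,\qquad v=\big((G^*)^{-1}g\big)^\top .
\]
These are a backward and a forward solution, with $u_0=D_0f_0>0$ and $v_0=D_0^*g_0>0$. Since $G$ and $G^*$ are triangular, (\ref{H}) gives
\begin{equation}\label{P}
p_{ij}(s,t)={\cal E}\,u_i(s)v_j(t).
\end{equation}

{\it Order.} Write $(f,g)\preceq(f',g')$ if
\[
f_j(m)f'_k(m)\ge f_k(m)f'_j(m),\qquad g_0(t)g_1'(t)\ge g_1(t)g_0'(t)
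\]
for all $j<k$, all negative integers $m$ and all $t$. Take two independent copies of the $h$-process. One of the inequalities $k(n)\le k'(n)$, $k'(n)\le k(n)$ holds for infinitely many $n$. Since $\Phi$ and $H$ are TN, the two limits are comparable. Comparability is a closed relation, for pointwise convergence of $f$ at negative integer times and locally uniform convergence of $g$. So any two points in the support of the law of $(f,g)$ are comparable. Let ${\cal X}$ be a Borel subset of this support, of full measure, on which all the properties found above hold.

Let $(f,g)\preceq(f',g')$ be distinct points of ${\cal X}$. Then $f\ne f'$, and so $f(m)$ and $f'(m)$ are not proportional for any sufficiently negative $m$. The Cauchy--Binet formula for rows $0,1$ of $\Phi(s,m)$ gives
\begin{equation}\label{str}
f_0(s)f_1'(s)>f_1(s)f_0'(s),\qquad s\in\mathbb R .
\end{equation}
The same formula gives $f_0(s)f_k'(s)\ge f_k(s)f_0'(s)$ for all $k$ and $s$. Define
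\[
x=q_0(0)-\lambda_0(0)u_1(0)=q_0(0)-\lambda_0(0)c_{10}(0)+\lambda_0(0)f_1(0).
\]
By (\ref{str}), $x$ is strictly increasing on ${\cal X}$. Its range $\Xi$ and its inverse are Borel, by the Lusin--Souslin theorem. Let $\psi$ be the law of $x$. Then (\ref{P}) becomes (i), and (ii) and (iv) hold.

By (\ref{pb2}), $v_0'/v_0=g_0'/g_0$ does not increase. By (\ref{pb}) and (\ref{str}), $u_0'/u_0=f_0'/f_0$ increases. Suppose that its limit $\varepsilon$ at $-\infty$ is positive. Then $f_k'\ge(f_0'/f_0)f_k\ge\varepsilon f_k$ for all $k$. Minimality of $f'$ forces $f=f'$, a contradiction. This proves (iii).

{\it Uniqueness.} Let $(\psi',u',v')$ satisfy (i), (ii) and (iv). Take $j=0$, $t=0$ in (i) and multiply by $G$. This gives $h=\int Gu'(x,\cdot)\,\psi'(dx)$. By (M), $Gu'$ has under $\psi'$ the law of $f$. By (ii), $x$ is the same function of $f$ in both cases, and this function is injective on ${\cal X}$. Hence $\psi'=\psi$ and $u'=u$ almost everywhere. Then
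\[
\int Gu(x,\cdot)\,\big(v_j(x,t)-v_j'(x,t)\big)\,\psi(dx)=0 .
\]
Applying (M) to the positive and negative parts of $v_j-v_j'$, for rational $t$, we get $v'=v$ almost everywhere.
\qed

\begin{remark}
Minimality does not depend on the choice of the time origin. Moving the origin to $\tau$ therefore only renormalizes and relabels the modes, and replaces $\psi$ by the equivalent measure $u_0(x,\tau)v_0(x,\tau)\psi(dx)$.
\end{remark}

\begin{remark}
Let the intensities have period $\tau$. Then $C$ has period $\tau$, and $D_k(s+\tau)=e^{\chi_k\tau}D_k(s)$ with $\chi_k\ge0$. If $f=Gu$ is minimal, then $G(s)u(s-\tau)$ is harmonic and has components $e^{-\chi_k\tau}f_k(s-\tau)\le f_k(s)$. So $u(\cdot-\tau)$ is a multiple of $u$. For constant intensities this holds for every $\tau$, whence $u_i(x,s)=e^{xs}Q_i(x)$. By uniqueness of the Laplace transform, Theorem~\ref{t2} then reduces to (\ref{km}).
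\end{remark}

In any part of the spectrum, the lowest mode eventually dominates.

\begin{corollary}\label{c1}
In Theorem~\ref{t2}, let $\Gamma\subset\Xi$ be a Borel set with $\psi(\Gamma)>0$. There is a forward solution $v^\Gamma$, with $v^\Gamma_0>0$, such that for all $j$ and $t$
\[
\lim_{s\to-\infty}\frac{\int_\Gamma u_0(x,s)v_j(x,t)\,\psi(dx)}{\int_\Gamma u_0(x,s)\,\psi(dx)}=v_j^\Gamma(t).
\]
\end{corollary}

\pf Let $b$ be the essential infimum of $\Gamma$. It is finite because $f_1(0)\ge0$. For $s\le0$, $u_0(x,s)$ does not increase in $x$. If $b$ is an atom of $\psi$ that belongs to $\Gamma$, the claim holds with $v^\Gamma=v(b,\cdot)$, by (iii) and dominated convergence.

Otherwise there are points $x'>x''>b$ of $\Xi$ arbitrarily close to $b$. The share of $[x',\infty)$ in the denominator is at most
\[
\frac{u_0(x',s)}{u_0(x'',s)\,\psi(\Gamma\cap(b,x''])},
\]
which tends to $0$. So it suffices to show that $v(x,\cdot)$ converges as $x\downarrow b$. This family is locally bounded and equicontinuous, and $v_0(x,t)$ is monotone in $x$ and bounded away from $0$. Since $\mu_n>0$ almost everywhere for $n\ge1$, a forward solution is determined by its component $0$. Hence all limit points coincide.
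\qed

\section{Quasi-ergodic BDP}

In this section $\mu_0\equiv0$ and the flow is ergodic. Let $p_i(s,t)$ denote row $i$ of $P(s,t)$. By (T1), for $s\le t$ the rows increase with $i$ in the likelihood ratio order, and hence stochastically.

We use the construction of Loynes \cite{lo}. As $s\downarrow-\infty$, $p_0(s,t)$ increases stochastically, so it converges componentwise to a stationary vector $\pi(t)$. By (\ref{dys}), $\pi(t)=\pi(s)P(s,t)$. The mass of $\pi(t)$ is therefore constant in $t$, and so it is not random. If it is positive, then $\pi(t)/\|\pi(t)\|$ stochastically dominates every $p_0(s,t)$, and the mass must be $1$. In this case we call $\pi$ the {\it limiting regime}. All its components are positive. Put
\[
\Delta(s,t)=\|p_0(s,t)-\pi(t)\|,\qquad s\le t .
\]

\begin{theorem}\label{t3}
Let the intensities be stationary and ergodic and satisfy (\ref{ass}), let $\mu_0\equiv0$, and let the limiting regime exist. Then a.s.:

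\noindent(i) the BDP is weakly ergodic and quasi-ergodic, and
\[
\|p_i(s,t)-p_0(s,t)\|\le\Delta(s,t)/\pi_i(s);
\]

\noindent(ii) there is a stationary process $\beta(t)\in[0,4K]$, the exact decay function, such that
\[
\lim_{s\to-\infty}\frac{\Delta(s,t')}{\Delta(s,t)}=\exp\Big(-\int_t^{t'}\beta(\tau)\,d\tau\Big),\qquad
\lim_{t\to\infty}\frac1t\log\Delta(0,t)=-\E\beta ;
\]

\noindent(iii) $\E\beta=\chi_1=\max\E\underline\alpha$, where the maximum is over all weights. It is attained at $d_k=L_{k+1,1}-L_{k1}$, and for these weights $\alpha_k(t)$ does not depend on $k$.
\end{theorem}

\pf (i) The vector $p_0-p_i$ changes sign once, so its norm is twice its largest partial sum. All its partial sums are nonnegative, and $p_0-\pi(t)=\sum_i\pi_i(s)(p_0-p_i)$. This gives the inequality. By Scheff\'e's lemma, $\Delta(s,t)\to0$ as $s\to-\infty$. By stationarity the same holds in probability as $t\to\infty$, and it holds a.s.\ because $\Delta$ does not increase in $t$. Weak ergodicity follows. Birkhoff's theorem for $\pi(t)$ gives quasi-ergodicity.

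(ii) The stationary process $\pi_0(T)$ does not tend to $0$. So, by (i),
\[
L_{i0}(s)=\lim_{T\to\infty}\frac{p_{i0}(s,T)}{p_{00}(s,T)}=1,\qquad D_0(s)=1 .
\]
Thus $f_0=u_0$ for every mode, and $f\equiv e_0$ corresponds to $u\equiv1$. If $u_0(x,-\infty)=\varepsilon>0$, then $f\ge\varepsilon e_0$, and minimality gives $u(x,\cdot)\equiv1$. Let $\Gamma$ be the set of all other $x$. Letting $s\to-\infty$ in (\ref{rep}) shows that the mode $u\equiv1$ contributes exactly $\pi_j(t)$. Therefore
\[
p_{0j}(s,t)-\pi_j(t)=\int_\Gamma u_0(x,s)v_j(x,t)\,\psi(dx),
\]
and $\psi(\Gamma)=1-\pi_0(0)>0$. Put $F(s)=p_{00}(s,0)-\pi_0(0)$. By Corollary~\ref{c1}, $(p_{0j}(s,t)-\pi_j(t))/F(s)\to v_j^\Gamma(t)$ as $s\to-\infty$.

Multiplying $p_{0j}p_{i0}\le p_{00}p_{ij}$ by $\pi_i(s)$ and summing over $i$, we get
\begin{equation}\label{dom}
(p_{0j}(s,t)-\pi_j(t))^+\le\pi_j(t)\,\frac{p_{00}(s,t)-\pi_0(t)}{\pi_0(t)} .
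\end{equation}
Dominated convergence now gives
\[
\Delta(s,t)/F(s)\to V(t):=2\sum_j\big(v_j^\Gamma(t)\big)^+\in(0,\infty).
\]
Since $e^{-4K\tau}\le\Delta(s,t+\tau)/\Delta(s,t)\le1$ for $\tau\ge0$, the function $\log V$ is Lipschitz and nonincreasing. The first limit in (ii) holds with $\beta=-\dot V/V$, and it shows that $\beta$ is stationary.

For the second limit put $\phi_m=\log\big(\Delta(-m,0)/\Delta(-m,1)\big)$. These variables are uniformly bounded and converge to $\phi=\int_0^1\beta$, and
\[
\log\frac{\Delta(0,0)}{\Delta(0,n)}=\sum_{m<n}\phi_m\circ\theta_m .
\]
As in \cite{br}, apply Birkhoff's theorem to $\sup_{m\ge N}|\phi_m-\phi|$ and let $N\to\infty$. This shows that the sum is $\int_0^n\beta+o(n)$ a.s.

(iii) Take weights with $\E\underline\alpha>0$. By (\ref{dom}), (\ref{back}) and (\ref{ln}),
\[
\Delta(s,0)\le\frac{2F(s)}{\pi_0(0)}\le\frac{2K}{\pi_0(0)}\int_{-\infty}^s\exp\Big(-\int_r^0\underline\alpha\Big)dr .
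\]
Since $\Delta(s,0)$ has the law of $\Delta(0,-s)$, we obtain $\E\underline\alpha\le\E\beta$. If $\E\underline\alpha\le0$ this is trivial.

The column $f=(\int_0^sw_0,1,0,0,\ldots)^\top$ solves (\ref{pb}). The corresponding backward solution $u=LDJf$ has differences $z_k=u_k-u_{k+1}=D_1d_k$, with $d_k$ as in (iii). They satisfy
\[
-\dot z_k=\lambda_{k+1}z_{k+1}-(\lambda_k+\mu_{k+1})z_k+\mu_kz_{k-1}.
\]
We have $d_0=1$, and $d_k\ge0$ because $L$ is TN with column $0$ equal to $1$. The equation gives $z_k(s)\ge e^{-2K}\int_s^{s+1}\mu_kz_{k-1}$, so all $d_k$ are positive. It also gives $\alpha_k=\dot D_1/D_1$ for every $k$. Hence $\chi_1=\E\underline\alpha\le\E\beta$.

Conversely, with all $p_{ij}$ taken at $(0,T)$,
\[
D_1(0,T)=p_{11}-p_{01}+\frac{p_{01}}{p_{00}}(p_{00}-p_{10})
\le\frac{\|p_1-p_0\|}{p_{00}}\le\frac{\Delta(0,T)}{\pi_1(0)\pi_0(T)} .
\]
By (ii) and Theorem~\ref{t1}(v), $\chi_1\ge\E\beta$.
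\qed

\begin{remark}
Under the assumptions of Theorem~\ref{t3}, convergence is exponential if and only if some weights give $\E\underline\alpha>0$. For the optimal weights, the two quantities $\inf_k\alpha_k(t)$ and $\sup_k\alpha_k(t)$ used in \cite{gz} coincide.
\end{remark}

\section{Null-ergodic BDPs}

If there is no limiting regime, or if absorption is possible, the quantity of interest is the decay of $p_{ij}$ itself. In \cite{gz} it is estimated by a diagonal transformation. For weights $d_k(t)$ put
\[
\alpha_k^{(0)}=q_k-\frac{\lambda_kd_{k+1}+\mu_kd_{k-1}+\dot d_k}{d_k},\qquad
\underline\alpha^{(0)}=\inf_k\alpha^{(0)}_k .
\]
Let $v^0(t)=\lim_{s\to-\infty}p_0(s,t)/p_{00}(s,0)$ be the lowest mode, given by Corollary~\ref{c1} with $\Gamma=\Xi$.

\begin{theorem}\label{t4}
Let the intensities be stationary and ergodic and satisfy (\ref{ass}).

\noindent(i) For all $i,j$, $\ t^{-1}\log p_{ij}(0,t)\to-\chi_0$ in probability. Moreover, $\chi_0=\max\E\underline\alpha^{(0)}$ over all weights, and the maximum is attained at $d_k=L_{k0}$.

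\noindent(ii) Let $\E\mu_0>0$, and let absorption be certain from every starting time. Consider the law of $X(t)$, given $X(s)=0$ and no absorption up to time $t$. As $s\to-\infty$, a.s.\ it converges to the distribution $v^0(t)/\|v^0(t)\|$ if $\chi_0>0$, and it tends to $0$ componentwise if $\chi_0=0$.
\end{theorem}

\pf (i) Since $D_0(0,t)=p_{00}(0,t)$, the case $i=j=0$ is Theorem~\ref{t1}(v). The general case follows by stationarity from
\[
p_{i0}(0,1)\,p_{00}(1,t-1)\,p_{0j}(t-1,t)\le p_{ij}(0,t)\le\frac{p_{00}(-1,t+1)}{p_{0i}(-1,0)\,p_{j0}(t,t+1)} .
\]
As in (\ref{ln}), $\sum_kd_k(t)p_{0k}(0,t)\le\exp(-\int_0^t\underline\alpha^{(0)})$, so $\E\underline\alpha^{(0)}\le\chi_0$. The column $(D_0L_{k0})_k=G^{-1}e_0$ is a positive backward solution. Hence $d_k=L_{k0}$ gives $\alpha_k^{(0)}=\dot D_0/D_0$ for all $k$.

(ii) By the transposed form of (\ref{mon}), $p_{0j}(s,t)/p_{00}(s,t)=U_{0j}(s,t)$ increases to $v_j^0(t)/v_0^0(t)$ as $s\downarrow-\infty$. So the conditional law converges componentwise to $v^0(t)/Z(t)$, where $Z(t)=\|v^0(t)\|\le\infty$. It remains to show that $Z<\infty$ if and only if $\chi_0>0$.

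We have $v_0^0=D_0^*$. Theorem~\ref{t1}(v) for the transposed system and Birkhoff's theorem give $v_0^0(t)=e^{-\chi_0t+o(t)}$. Also $\partial_t\log p_{00}(s,t)=\mu_1U_{01}(s,t)-q_0\le\partial_t\log v_0^0(t)$. As absorption is certain,
\[
\frac{\|p_0(s,t)\|}{p_{00}(s,t)}=\int_t^\infty\mu_0(r)\frac{p_{00}(s,r)}{p_{00}(s,t)}\,dr
\le K\int_t^\infty\frac{v_0^0(r)}{v_0^0(t)}\,dr .
\]
So $Z<\infty$ if $\chi_0>0$.

Conversely, $e^{2Kt}Z(t)$ does not decrease. By stationarity and ergodicity, either $Z\equiv\infty$ a.s., or $Z$ is a.s.\ locally bounded. In the second case we may sum the forward equations to get $\dot Z/Z=-\mu_0v_0^0/Z$. The right side is stationary and has a negative mean. Hence $v_0^0\le Z$ decays exponentially, and $\chi_0>0$.
\qed

For constant intensities, (ii) is due to van Doorn \cite{vd91}. The result of \cite{cv} for BDPs in a random environment requires periods during which the process comes down from infinity, which is impossible for bounded intensities.

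\section{$M_t/M_t/S$ queue}

Here $\lambda_n(t)=a(t)$ and $\mu_n(t)=\min(n,S)\,b(t)$, with $S\ge1$. Let $(a,b)$ be bounded, stationary and ergodic, with $\E(|\log a|+|\log b|)<\infty$. Then (\ref{ass}) holds, so the queue has the representation (\ref{rep}) at any load. Put $a_m=\E a$, $b_m=\E b$ and $\rho=a_m/(Sb_m)$. In the heavy traffic range of \cite{gz}, which for $S=1$ is the whole underloaded range, the exponent found there is exact.

\begin{proposition}
Under these assumptions, let $(1-1/S)^2\le\rho<1$. Then the limiting regime exists and
\[
\E\beta=\big(\sqrt{Sb_m}-\sqrt{a_m}\big)^2 .
\]
\end{proposition}

\pf Following \cite{gz}, take $d_k=\delta^k$ with $\delta=\rho^{-1/2}$. Then $\alpha_k$ equals
\[
l(t)=(1-\delta^{-1})Sb(t)-(\delta-1)a(t)
\]
for $k\ge S$. For $k<S$ we have $\alpha_k\ge b-(\delta-1)a\ge l$. Also $\E l=(\sqrt{Sb_m}-\sqrt{a_m})^2>0$. By (\ref{back}) and (\ref{ln}),
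\[
\sum_{j>k}p_{0j}(s,0)\le K\delta^{-k}\int_{-\infty}^0\exp\Big(-\int_r^0l\Big)dr .
\]
So the limiting regime exists, and $\E\beta\ge\E l$ by Theorem~\ref{t3}(iii).

For the reverse inequality we bound $y_0(0,t)$ from below, and write $y_k(t)=y_k(0,t)$. By (\ref{y}), $y_{k'}(n+1)\ge\eta_ny_k(n)$ whenever $|k-k'|\le1$, where
\[
\eta_n=e^{-2K}\min\Big(1,\int_n^{n+1}a,\int_n^{n+1}b\Big).
\]
By Jensen's inequality, $\log\eta_n$ is integrable. For $k\ge S$, the functions $\delta^ky_k(\tau)\exp\int_0^\tau l$ satisfy the forward equations of a random walk with intensities $\delta a(\tau)$ and $Sb(\tau)/\delta$. These two intensities have equal means.

Fix a small $\varepsilon>0$, let $t$ be a large integer and put $n_0=\lfloor\varepsilon t\rfloor$. Start the walk from state $n_0$ at time $n_0$. Its drift is $o(t)$ uniformly up to time $t$, by Birkhoff's theorem, and its martingale part has variance $O(t)$. So, with probability tending to $1$, it stays within $n_0/2$ of $n_0$ until time $t-2n_0$. We use $n_0$ unit steps to go from $0$ to $n_0$, then the walk, and then $2n_0$ unit steps to return to $0$. Choosing the most likely endpoint of the walk, we obtain
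\[
y_0(t)\ge\frac{\delta^{-n_0/2}}{2(n_0+1)}\exp\Big(-\int_{n_0}^{t-2n_0}l\Big)
\prod_{0\le n<n_0}\eta_n\prod_{t-2n_0\le n<t}\eta_n .
\]
Hence $\liminf t^{-1}\log y_0(t)\ge-\E l-O(\varepsilon)$ a.s. On the other hand, $y_0(t)=p_{00}(0,t)-p_{10}(0,t)\le\Delta(0,t)/\pi_1(0)$. Theorem~\ref{t3}(ii) gives $\E\beta\le\E l$.
\qed

\begin{remark}
In Sections 5 and 6 of \cite{gz} the frozen spectral gap $(\sqrt{Sb(t)}-\sqrt{a(t)})^2$ is proposed as the exact decay function. By the Cauchy--Schwarz inequality its mean exceeds $\E\beta$ in the range above, unless $a/b$ is constant. The true exponent is the gap of the averaged queue.
\end{remark}

\end{document}
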